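# Finite-time accuracy of distributed classification/estimation, uniformly in the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network in which every sensor holds a single i.i.d. measurement and alternates one averaging step with one update of its own classification. For the input driven consensus algorithm of Fagnani, Fosson and Ravazzi, statistical guarantees are known when the number of rounds goes to infinity first and the number of sensors second. We determine what each sensor knows after finitely many rounds.

Our main result is a first-order expansion of the state of each node, for a general class of such algorithms with possibly discontinuous updates. The network may be directed, time-varying or infinite, provided that its weights do not depend on the data, its self-weights are bounded below, and an explicit effective sample size is large. No constant depends on the size or the spectral gap of the network. The expansion holds for all times if the population recursion has a strongly convex Lyapunov function. It holds on a horizon long enough for convergence if all nodes start from a common point attracted by a stable fixed point.

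For the faulty-sensor model, with fixed weights and regularly decreasing step sizes, the stability hypothesis always holds. There we obtain matching upper and lower bounds on the mean square error. On every connected undirected graph of $N$ sensors with symmetric weights bounded below, both the mean square error and the excess over the Bayes classification error are $O(1/N+\sqrt{\gamma^{(t)}})$ at round $t$, where $\gamma^{(t)}$ is the step size.

## 1. Introduction

Ad hoc sensor networks are attractive because they can be made very large. Each device talks to a few neighbours, and no device needs to know the whole network. An inference algorithm respects this principle only if the time a sensor needs to reach a given accuracy does not grow with the number of sensors.

For linear averaging this question is well understood. Long before consensus, the error of a node is the inverse of the effective number of measurements that have reached it [8, 9]. Much less is known when the sensors belong to hidden classes. Each node must then guess its class from its current estimate, and the guess changes what it feeds into the average. Algorithms of this type include distributed versions of Expectation-Maximization (EM) [4, 5] and the classification/estimation algorithms of [1, 2, 3].

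Our starting point is the Input Driven Consensus Algorithm (IA) of Fagnani, Fosson and Ravazzi [1], which estimates a scalar while detecting faulty sensors. They prove that, on a fixed network, IA converges to a local maximum of the likelihood. They also prove that this limit is consistent as $N\to\infty$. Their rate of convergence has constants that depend on the network and on the data, so it does not say whether a large network has learned anything after a given number of rounds. They leave open the choice of the step sizes and the extension to several classes with unknown priors.

For distributed $k$-means and related methods, convergence to generalized fixed points on a fixed network is proved in [6]. The closest statistical result we know is that of Li, Wu, Du and Wang [7], for soft EM in Gaussian mixtures. It allows heterogeneous data, which we do not. However, it requires many samples at each node, and its bound contains the inverse of a network gap. Effective numbers of neighbours [10] and the laws of local iterates [11] have been studied for decentralized stochastic gradient descent, where the noise is renewed at each step.

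In our setting a node reuses one measurement forever, through a discontinuous rule. Its state is correlated with that measurement, and the network can have many equilibria. We show that the network nevertheless follows the population algorithm, and that its fluctuations obey a linear recursion up to an explicit remainder (Theorem 4.1). The theorem requires i.i.d. data, data-independent weights, self-weights bounded below, a large effective sample size, and a stable population recursion. Under these conditions it covers soft EM for Gaussian mixtures with unknown priors, means and covariances. It also covers $k$-means, and hard EM with a common covariance, when the centres are affinely independent.

For the model of [1] we prove that the stability hypothesis holds for all admissible parameters. For fixed weights and regular step sizes, this gives the exact order of the error of IA, once the effective sample size exceeds a constant (Theorem 4.2).

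The expansion is a network analogue of Bahadur's representation [12]. The proof borrows bracketing from Huber [13], sample splitting from statistics, and correctors from the perturbed test function method [14, 15]. The step that makes it uniform in the network is a maximum principle. We write a convex Lyapunov function as the maximum of its tangent planes and correct each plane separately. No estimate of the disagreement between nodes is needed.

Section 2 fixes the notation, and Section 3 describes the model and the algorithms. Section 4 states the results, and Section 5 evaluates them on specific architectures. The proofs are in the Appendices.

## 2. Notation and graph preliminaries

The set of nodes $\mathcal V$ is finite or countable. We put $N=|\mathcal V|$, with $1/N=0$ if $\mathcal V$ is infinite. A matrix is *stochastic* if its entries are nonnegative and its rows sum to one. A *communication matrix* is a stochastic matrix indexed by $\mathcal V$ with finitely many nonzero entries in each row. For a matrix $X$ we write

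$$\|X_i\|=\Big(\sum_kX_{ik}^2\Big)^{1/2},\qquad \|X\|_{\rm row}=\sup_i\|X_i\|,\qquad \|X\|_{\max}=\sup_{i,k}|X_{ik}|.$$

The last two norms do not increase under left multiplication by a stochastic matrix.

The symbol $|\cdot|$ denotes the Euclidean norm on $\mathbb R^m$ and the associated operator norm. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $x_+=\max\{x,0\}$. The relation $\asymp$ means equality up to constant factors.

## 3. Models and algorithms

### 3.1. Faulty sensors

In the model of [1], node $i$ observes

$$y_i=\theta^\star+\omega_i^\star\eta_i .$$

Here $\eta_i$ is standard Gaussian, $\omega_i^\star\in\{\alpha,\beta\}$ equals $\beta$ with probability $p\in(0,1)$, and all these variables are independent. We assume $0<\alpha<\beta$ and $(1-p)\beta>p\alpha$, so that we can define

$$\delta=\sqrt{\frac{2\log\frac{(1-p)\beta}{p\alpha}}{\alpha^{-2}-\beta^{-2}}},\qquad w(r)=\begin{cases}\alpha^{-2}&|r|<\delta,\\ \beta^{-2}&|r|\ge\delta.\end{cases}$$

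If $\theta^\star$ were known, the Bayes rule would choose the class $\alpha$ exactly when $|y_i-\theta^\star|<\delta$. Let $q^\star$ be its error probability.

IA starts from $\mu_i^{(0)}=\nu_i^{(0)}=0$ and $\widehat\omega_i^{(0)}=\alpha$, and iterates

$$\big(\mu_i^{(t+1)},\nu_i^{(t+1)}\big)=(1-\gamma^{(t)})\sum_jP_{ij}\big(\mu_j^{(t)},\nu_j^{(t)}\big)+\gamma^{(t)}\big(\widehat\omega_i^{(t)}\big)^{-2}(y_i,1).\tag{3.1}$$

For $t\ge1$ the estimate is $\widehat\theta_i^{(t)}=\mu_i^{(t)}/\nu_i^{(t)}$. The label $\widehat\omega_i^{(t)}$ is $\alpha$ if $|y_i-\widehat\theta_i^{(t)}|<\delta$, and $\beta$ otherwise.

### 3.2. General input driven recursions

Now let the $y_i$ be arbitrary i.i.d. random vectors, and let $U$ be a Borel map with values in $\mathbb R^m$. We study

$$x_i^{(t+1)}=(1-\gamma^{(t)})\sum_jP^{(t)}_{ij}x_j^{(t)}+\gamma^{(t)}U\big(x_i^{(t)},y_i\big).\tag{3.2}$$

The steps $\gamma^{(t)}\in[0,1]$ and the communication matrices $P^{(t)}$ are deterministic. Our standing assumption on the network is that, for some $\varrho>0$,

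$$P^{(t)}_{ii}\ge\varrho\quad\text{for all }i,\text{ whenever }\gamma^{(t)}>0.\tag{3.3}$$

The *population map* is $u(x)=\mathbb E\,U(x,y_i)$. We assume that there are an open set $\mathcal O\subseteq\mathbb R^m$, a function $B\ge1$ and a constant $L$ with the following properties.

- **(a)** $|U(x,y)|\le B(y)$ for all $x,y$, and $B(y_i)$ has moments of all orders.
- **(b)** For all $x\in\mathcal O$ and $r>0$, $\ \mathbb E\sup_{|v|\le rB(y_i)}|U(x+v,y_i)-U(x,y_i)|\le Lr$.
- **(c)** The map $u$ is $C^2$ on $\mathcal O$, with bounded first and second derivatives.

Condition (b) allows $U$ to jump, provided that a jump is unlikely to fall near a given point. One further condition is optional and slightly improves the result.

- **(d)** $|U(x,y)-U(x',y)|\le L(1+|x|+|x'|)$ for all $x,x',y$.

The main example is EM for Gaussian mixtures. For each class $l$, the state contains running averages of $(1,y,yy^T)$. The M-step computes the priors, means and covariances from $x$; some of these may be known or tied. The input is

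$$U(x,y)=\big(\pi_l(x,y)\,(1,y,yy^T)\big)_l .$$

In soft EM, $\pi_l$ is the posterior probability of class $l$. In hard EM it is the indicator of the most likely class. The $k$-means algorithm is hard EM with equal priors and identity covariances. Where the M-step is undefined, we take $\pi$ uniform.

**Proposition 3.1.** *Let the data follow a finite mixture of nondegenerate Gaussians. Let $\mathcal O$ have compact closure in an open set on which the M-step is smooth and gives positive priors and positive definite covariances. Then soft EM satisfies (a)–(c). So does hard EM if, on that open set, the classes share one covariance and their means are affinely independent.*

## 4. Finite-time analysis

### 4.1. The expansion

Let $x^\star\in\mathcal O$ be a fixed point of $u$ whose Jacobian $u'(x^\star)$ has spectral radius smaller than one. We consider two forms of stability.

- **(LS)** All nodes start from the same deterministic point $x_0$. The solution of $\dot z=u(z)-z$ from $x_0$ stays in $\mathcal O$ and converges to $x^\star$.
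- **(GS)** $\mathcal O=\mathbb R^m$. There are $\lambda<1$ and a strongly convex function $\Psi$, with Lipschitz gradient and minimum $\Psi(0)=0$, such that $\Psi(u(x)-x^\star)\le\lambda\Psi(x-x^\star)$ for all $x$. The initial states are arbitrary measurable functions of all the data, with $\|x_i^{(0)}\|_q\le L\|B(y_i)\|_q$ for every $q\ge1$.

Put $z^{(0)}=x_0$ under (LS) and $z^{(0)}=x^\star$ under (GS). Put also $\xi_i^{(0)}=0$. The population recursion and the linearized network are

$$z^{(t+1)}=(1-\gamma^{(t)})z^{(t)}+\gamma^{(t)}u(z^{(t)}),$$

$$\xi_i^{(t+1)}=(1-\gamma^{(t)})\sum_jP_{ij}^{(t)}\xi_j^{(t)}+\gamma^{(t)}\Big[u'(z^{(t)})\xi_i^{(t)}+U(z^{(t)},y_i)-u(z^{(t)})\Big].$$

Thus $\xi_i^{(t)}$ is a sum of independent centred terms, one for each sensor.

The network enters our bounds through the matrices

$$R^{(0)}=0,\qquad R^{(t+1)}=(1-\gamma^{(t)})P^{(t)}R^{(t)}+\gamma^{(t)}I .$$

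The entry $R^{(t)}_{ik}$ is the total weight that node $i$ gives to the inputs of node $k$. Fix a horizon $T$ and a number $s>0$ with

$$s\ge\max_{t\le T}\|R^{(t)}\|_{\rm row},\qquad\text{and put}\qquad \kappa=\max_{t\le T}\|R^{(t)}\|_{\max},\qquad \Gamma^{(t)}=\sum_{r<t}\gamma^{(r)}.$$

One can regard $s^{-2}$ as an effective sample size. Note that $\gamma^{(t)}\le\kappa\le s$ for $t<T$.

**Theorem 4.1.** *Assume (3.3), (a)–(c), and either (LS) or (GS). Fix $A\ge2$ and $\iota\in(0,1/100]$. Put $H=1$ if (d) holds, and $H=s^{-\iota}$ otherwise. There are $s_0,c,C>0$ such that, if $s\le s_0$, the remainder*

$$h_i^{(t)}=x_i^{(t)}-z^{(t)}-\xi_i^{(t)}$$

*satisfies, for every node $i$ and every $t\le T$,*

$$\mathbb E\Big(|h_i^{(t)}|-C\big(H\kappa+s^{9/8}\big)\Big)_+^2\le\begin{cases}Cs^A&\text{under (LS), if }\Gamma^{(t)}\le A\log(1/s),\\[2pt] C\big(s^A+\mathrm e^{-c\Gamma^{(t)}}\big)&\text{under (GS).}\end{cases}\tag{4.1}$$

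*For the same values of $t$,*

$$\mathbb E|x_i^{(t)}-x^\star|^2\le C\big(H^2s^2+\mathrm e^{-c\Gamma^{(t)}}\big).\tag{4.2}$$

*The constants depend only on $U$, the law of the data, the objects in (a)–(d) and in (LS) or (GS), and $\varrho,A,\iota$. The constant $c$ does not depend on $A$ or $\iota$.*

We add some comments on the scope of the theorem.

- The constants do not depend on $N$, on $T$, or on the sequences $P^{(t)}$ and $\gamma^{(t)}$. We assume no symmetry, connectivity or sign condition on eigenvalues.
- The horizon under (LS) is long enough for convergence. For $A\ge2/c$, the term $\mathrm e^{-c\Gamma^{(t)}}$ falls to order $s^2$ within it.
- Under (GS) the initial state may be chosen adversarially from the data. The algorithm forgets it, up to the remainder in (4.1).
- Schemes that first average and then update are included. They correspond to alternating steps with $\gamma^{(t)}=0$ and steps with $P^{(t)}=I$, and then (3.3) is automatic.

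### 4.2. Accuracy of IA

We return to Section 3.1. Call a step sequence *regular* if

- $\gamma^{(0)}=1$ and $\gamma^{(t)}$ is nonincreasing;
- $(t+1)\gamma^{(t)}$ is nondecreasing and $t\gamma^{(t)}/\log t\to\infty$.

Examples are $(t+1)^{-\zeta}$ with $0<\zeta<1$, and $\log^2(t+\mathrm e)/(t+1)$. For a communication matrix $P$, define

$$G_\gamma=\gamma\sum_{l\ge0}(1-\gamma)^lP^l,\qquad n(\gamma)=\|G_\gamma\|_{\rm row}^{-2}.$$

Let $f$ be the density of $y_i-\theta^\star$, and put

$$\bar w=\mathbb E\,w(y_i-\theta^\star),\qquad \lambda_\star=\frac{2(\alpha^{-2}-\beta^{-2})\,\delta f(\delta)}{\bar w},\qquad \psi(r)=\frac{r\,w(r)}{(1-\lambda_\star)\bar w}.$$

We show in Appendix B that $\lambda_\star<1$. Finally, let

$$Q^{(0)}=0,\qquad Q^{(t+1)}=\big[(1-\gamma^{(t)})P+\gamma^{(t)}\lambda_\star I\big]Q^{(t)}+\gamma^{(t)}(1-\lambda_\star)I .$$

**Theorem 4.2.** *Run IA with a regular step sequence and any communication matrix $P$ with $P_{ii}\ge\varrho$. For $t\ge1$, put $G=G_{\gamma^{(t)}}$ and $n=n(\gamma^{(t)})$. There are $c,C,n_0>0$, depending only on $\alpha,\beta,p,\varrho$ and the step sequence, with the following properties.*

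1. *For every node $i$,*
$$\mathbb E\big(\widehat\theta_i^{(t)}-\theta^\star\big)^2\le\frac Cn,\qquad 0\le\mathbb P\big(\widehat\omega_i^{(t)}\ne\omega_i^\star\big)-q^\star\le\frac Cn .$$
2. *For every node $i$,*
$$\Big\|\widehat\theta_i^{(t)}-\theta^\star-\sum_kQ^{(t)}_{ik}\psi(y_k-\theta^\star)\Big\|_2\le C\big(\|G\|_{\max}+n^{-9/16}\big).$$
*Moreover $\|Q^{(t)}\|_{\max}\le C\|G\|_{\max}$ and $\|Q^{(t)}\|_{\rm row}^2\le C/n$.*
3. *If $n\ge n_0$, then $\|Q^{(t)}\|^2_{\rm row}\ge c/n$ and*
$$\sup_i\mathbb E\big(\widehat\theta_i^{(t)}-\theta^\star\big)^2\ge\frac cn .$$

Two consequences deserve attention.

- The function $\psi$ is the influence function of the centralized likelihood equation $\sum_k(y_k-\theta)w(y_k-\theta)=0$ of [1]. When the remainder in item 2 is negligible, each sensor therefore behaves like the centralized estimator applied to $\|Q_i^{(t)}\|^{-2}$ measurements. The variance per measurement is $\sigma_\star^2=\mathbb E\psi(y_i-\theta^\star)^2$. For the values $\alpha=0.3$, $\beta=10$, $p=0.25$ used in [1], it is about $0.13$, against $0.12$ with known labels and $25$ for an unweighted average.

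- The order of the step size need not be tuned to the topology. For $\gamma<\gamma'$, the resolvent identity reads
$$G_\gamma=\tfrac{\gamma}{\gamma'}G_{\gamma'}+\big(1-\tfrac\gamma{\gamma'}\big)G_\gamma PG_{\gamma'},$$
and it gives
$$n(\gamma')\le n(\gamma)\le(\gamma'/\gamma)^2\,n(\gamma').\tag{4.3}$$
Every regular sequence satisfies $\gamma^{(t)}\ge1/(t+1)$. Hence $\log^2(t+\mathrm e)/(t+1)$ maximizes $n$ among regular sequences, up to a factor $\log^4(t+\mathrm e)$, on all networks at once.

### 4.3. Behavior on connected graphs

On connected undirected graphs, the effective sample size has a universal lower bound.

**Corollary 4.3.** *Let $P$ be a symmetric irreducible communication matrix whose diagonal entries and nonzero off-diagonal entries are at least $\varrho$. The following hold with constants that depend on $P$ only through $\varrho$.*

1. *For IA with a regular step sequence, the mean square error and the excess classification error of every node are at most*
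$$C\big(1/N+\sqrt{\gamma^{(t)}}\big)\qquad\text{for all }t\ge1.$$
2. *Assume (a)–(c) and (LS), and let $\epsilon>0$. There are $c_1,C$ such that, whenever $n_T=\min\{N,\sqrt T\}$ is large enough, recursion (3.2) with the constant step $c_1\log(n_T)/T$ satisfies*
$$\mathbb E|x_i^{(T)}-x^\star|^2\le C\,n_T^{-1+\epsilon}\qquad\text{for all }i.$$

Thus a prescribed accuracy is reached in a number of rounds that is the same for all sufficiently large graphs of this kind.

## 5. Communication architectures

For symmetric $P$, the matrix $G_\gamma$ is positive definite, and

$$\frac1{n(\gamma)}=\sup_i\ \gamma^2\sum_{l\ge0}(l+1)(1-\gamma)^l(P^l)_{ii},\qquad \|G_\gamma\|_{\max}=\sup_i\ \gamma\sum_{l\ge0}(1-\gamma)^l(P^l)_{ii}.$$

On a $d$-dimensional torus with equal sides and Metropolis weights, the classical return estimate is $(P^l)_{ii}\asymp1/N+(l+1)^{-d/2}$. On lazy expanders, including the lazy complete graph, $(P^l)_{ii}-1/N$ decays geometrically. On the one-way ring, $P=(I+S)/2$ with $S$ the cyclic shift, and $G_\gamma=\frac{2\gamma}{1+\gamma}\sum_{l}\big(\frac{1-\gamma}{1+\gamma}\big)^lS^l$.

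For $\gamma\le1/2$ these formulas give the following orders.

| Network | $1/n(\gamma)$ | $\lVert G_\gamma\rVert_{\max}$ |
|---|---|---|
| Ring | $1/N+\gamma^{1/2}$ | $1/N+\gamma^{1/2}$ |
| One-way ring | $1/N+\gamma$ | $1/N+\gamma$ |
| Torus, $d=2$ | $1/N+\gamma$ | $1/N+\gamma\log(1/\gamma)$ |
| Torus, $d=3$ | $1/N+\gamma^{3/2}$ | $1/N+\gamma$ |
| Torus, $d=4$ | $1/N+\gamma^2\log(1/\gamma)$ | $1/N+\gamma$ |
| Torus with $d\ge5$, lazy expanders | $1/N+\gamma^2$ | $1/N+\gamma$ |

By Theorem 4.2, the middle column is the exact order of the mean square error of IA once $n\ge n_0$. In particular, the ring shows that the mean square bound in Corollary 4.3(1) is sharp.

In the first five rows, $\|G_\gamma\|_{\max}=o(n(\gamma)^{-1/2})$ as $N\to\infty$ and $\gamma\to0$, and all rows of $Q^{(t)}$ have the same norm. Theorem 4.2 and the Lindeberg theorem then give

$$\frac{\widehat\theta_i^{(t)}-\theta^\star}{\|Q_i^{(t)}\|}\ \Longrightarrow\ \mathsf N(0,\sigma_\star^2)$$

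as $N\to\infty$ and $\gamma^{(t)}\to0$, with no relation between the two limits.

On the one-way ring, the steps $\log^2(t+\mathrm e)/(t+1)$ give a mean square error $O(1/N+\log^2t/t)$. No algorithm on a ring can improve on this by more than the logarithmic factor. Indeed, after $t$ rounds a node has heard from at most $\min\{N,2t+1\}$ sensors. Each measurement is a $\mathsf N(\theta^\star,\alpha^2)$ variable plus independent noise, so the minimax risk is at least $\alpha^2/\min\{N,2t+1\}$.

## 6. Concluding remarks

Under our assumptions, a network does not need to approach consensus in order to classify and estimate. One averaging step per update is enough, and the error of a node is governed by the weights of a linear recursion.

Some restrictions remain. The data must be identically distributed. Under local stability we control only the horizon $\Gamma^{(t)}=O(\log(1/s))$, and we make no claim about later times. The constants deteriorate as $\varrho\to0$, so for IA the complete graph is covered uniformly only in its lazy version. We have not tried to optimize the exponent $9/8$.

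## Appendix A. Proof of Theorem 4.1

The argument has three stages.

1. We bound the population recursion and the linear term.
2. For each fixed candidate value $a$ of the remainder, we construct a small corrector that absorbs the noise in the input when the remainder is close to $a$.
3. We combine the correctors into one Lyapunov function, which satisfies a pointwise recursive inequality.

The proof uses a small parameter $\varepsilon$ and two large parameters $D$ and $K$. They are chosen in this order, and $s_0$ is chosen last. Until the final paragraph of this appendix, $C$ denotes constants that do not depend on $\varepsilon,D,K,A$, and $C_q$ may also depend on $q$. We put

$$\tau=s^{-\iota},\qquad \Delta=K\big(H\kappa+s^{9/8}\big),$$

so that $1\le H\le\tau$. All times are at most $T$. When the time $t$ is fixed we omit it, and a superscript $+$ denotes time $t+1$.

### A.1. The linear part

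Changing the inner product of $\mathbb R^m$ affects only the constants. We may therefore assume $|u'(x^\star)|<1$. Choose $a_0>0$ and $\lambda_0<1$ such that the closed ball of radius $2a_0$ about $x^\star$ lies in $\mathcal O$, and $|u'|\le\lambda_0$ on it.

Under (LS), decrease $a_0$ so that the closed $3a_0$-neighbourhood of the continuous trajectory lies in $\mathcal O$. Choose a time $\Gamma_0$ after which that trajectory stays within $a_0/2$ of $x^\star$. The sequence $z^{(t)}$ is its Euler scheme, with steps at most $s$. It is therefore within $Cs$ of the trajectory at time $\Gamma^{(t)}$, as long as $\Gamma^{(t)}\le\Gamma_0+1$. Once $\Gamma^{(t)}\ge\Gamma_0$, we have $|z^{(t)}-x^\star|\le a_0$, and each further step multiplies this distance by at most $1-(1-\lambda_0)\gamma^{(t)}$.

Under (GS) we have $z^{(t)}=x^\star$, and we put $\Gamma_0=0$. In both cases the closed ball of radius $2a_0$ about $z^{(t)}$ lies in $\mathcal O$, and

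$$|z^{(t)}-x^\star|\le C\mathrm e^{-(1-\lambda_0)\Gamma^{(t)}}.\tag{A.1}$$

The matrix $J^{(t)}=u'(z^{(t)})$ is bounded, and $|J^{(t)}|\le\lambda_0$ when $\Gamma^{(t)}\ge\Gamma_0$.

**Lemma A.1.** *We can write $\xi_i=\sum_k\xi_{ik}$, where $\xi_{ik}$ is a centred function of $y_k$ and $|\xi_{ik}|\le b_{ik}B(y_k)$. The matrix $b$ is deterministic, with $\|b\|_{\rm row}\le Cs$ and $\|b\|_{\max}\le C\kappa$. For every $S\subseteq\mathcal V$ and $q\ge2$,*

$$\Big\|\sum_{k\in S}\xi_{ik}\Big\|_q\le C_q\Big(\sum_{k\in S}b_{ik}^2\Big)^{1/2}.\tag{A.2}$$

*Proof.* We have $|U(z,y)-u(z)|\le C_0B(y)$, where $C_0=1+\mathbb EB(y_i)$. By linearity, the decomposition holds with $b^{(0)}=0$ and

$$b^+=(1-\gamma)Pb+\gamma(|J|b+C_0I).$$

The matrix $\tilde b=b-C_0R$ satisfies $\tilde b^+=(1-\gamma)P\tilde b+\gamma|J|(\tilde b+C_0R)$. In either of the two norms,

$$\|\tilde b^+\|\le(1-\gamma+\gamma|J|)\|\tilde b\|+C\gamma\max_{r\le T}\|R^{(r)}\|.$$

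Apply Gronwall's inequality while $\Gamma^{(t)}<\Gamma_0$, and use $|J|\le\lambda_0$ afterwards. This gives $\|\tilde b\|\le C\max_r\|R^{(r)}\|$. Finally, (A.2) follows from the Marcinkiewicz–Zygmund inequality and (a). ∎

By (3.2) and Minkowski's inequality, $\|x_i\|_q\le C_q$. Hence $\|h_i\|_q\le C_q$. The remainder satisfies

$$h_i^+=(1-\gamma)\sum_jP_{ij}h_j+\gamma g_i,\qquad g_i=U(x_i,y_i)-U(z,y_i)-J\xi_i .\tag{A.3}$$

### A.2. Correctors

**Lemma A.2.** *Let $\varepsilon\in(0,1)$ and $D\ge1$. Let $K$ be large enough, and then $s$ small enough. Fix a unit vector $e$ and a vector $a$ with $\Delta\le|a|\le1/s$. There are functions $Z_i^{(t)}$ of the data, with $|Z_i^{(t)}|\le C(H+|a|)$, for which the following holds. Define*

$$\chi^{(0)}=0,\qquad \chi^+=(1-\gamma)P\chi+\gamma Z .$$

*Then, for each $i$ and $t$, with probability at least $1-s^D$:*

*(i) $|\chi_i|\le\varepsilon^4|a|$;*

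*(ii) if $|h_i-a|\le\varepsilon|a|$, then*

$$\langle e,g_i\rangle-Z_i\le\langle e,u(z+a)-u(z)\rangle+C\varepsilon|a|+C|a|\mathbf 1_{\{|a|>a_0\}}.$$

*Under (GS) the last term is absent.*

*Proof.* **Construction.** Give each node an independent uniform colour among $\lceil s^{-1/3}\rceil$ colours, independently of the data. Let $\mathbb E_{\rm col}$ denote the average over the colours alone, and $\mathbb E_i$ the average over $y_i$ alone. Split

$$\xi_i=\xi_{ii}+\xi_i'+\xi_i''.$$

Here $\xi_i'$ collects the nodes $k\ne i$ with the same colour as $i$, and $\xi_i''$ collects the nodes with other colours. Let $\sigma_i^2$ be the sum of $b_{ik}^2$ over the nodes in $\xi_i'$. By Lemma A.1,

$$\sigma_i\le Cs,\qquad\mathbb E_{\rm col}\,\sigma_i\le Cs^{7/6}.$$

Put $\tilde\xi_i=\xi_i''\mathbf 1_{\{|\xi_i''|\le\tau s\}}$. Call a vector $v$ *admissible* if

$$|v-\tilde\xi_i|\le\varepsilon|a|+\tau\sigma_i+b_{ii}B(y_i).$$

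Define

$$F_i=\mathbf 1_{\{B(y_i)\le\tau\}}\sup_{v\text{ admissible}}\big\langle e,\ U(z+a+v,y_i)-U(z,y_i)-Jv\big\rangle,\qquad Z_i=\mathbb E_{\rm col}\big[F_i-\mathbb E_iF_i\big].$$

Such suprema are universally measurable, since $U$ is Borel. The essential property is that, among the measurements of its own colour class, $F_i$ depends only on $y_i$.

If $B(y_i)\le\tau$ and $v$ is admissible, then $|v|$ and $|a+v|$ are at most $r_a=2|a|+C\tau s$. Hence

$$|F_i|\le\bar F_i:=\mathbf 1_{\{B(y_i)\le\tau\}}\sup_{|v|\le r_a}|U(z+v,y_i)-U(z,y_i)|+Cr_a .$$

The envelope $\bar F_i$ is a function of $y_i$ alone. Using (a) or (d) for the first bound, (b) for the second, and $|a|\ge s^{9/8}$ in both, we obtain

$$\bar F_i\le C(H+|a|)\le C\tau s^{-9/8}|a|,\qquad \mathbb E\bar F_i\le Cr_a\le C\tau s^{-1/8}|a|.\tag{A.4}$$

This gives the stated bound on $Z_i$.

**Proof of (ii).** Call a colouring *good* if $|\xi_i'|\le\tau\sigma_i$ and $|\xi_i''|\le\tau s$. By (A.2), this fails with joint probability at most $C_q\tau^{-q}$, for every $q$. By Markov's inequality, outside an event of the data of probability at most $s^D/2$, we have $B(y_i)\le\tau$ and the bad colourings have probability at most $s^2$. Work outside that event, and suppose $|h_i-a|\le\varepsilon|a|$.

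For a good colouring, $v=\xi_i+h_i-a$ is admissible and $z+a+v=x_i$. Therefore $\langle e,g_i\rangle\le F_i+C\varepsilon|a|$.

Since a good colouring exists, $|\xi_i|\le C\tau s$, and so $|g_i|\le C\tau$. For a bad colouring we thus have $\langle e,g_i\rangle\le F_i+C(\tau+|a|)$. Averaging over the colours gives, for small $s$,

$$\langle e,g_i\rangle-Z_i\le\mathbb E_{\rm col}\mathbb E_iF_i+C\varepsilon|a|.$$

Under (LS) with $|a|>a_0$, we have $\mathbb E_iF_i\le Cr_a\le C|a|$, while $|u(z+a)-u(z)|\le L|a|$ by (b). This proves (ii) in that case.

In the other cases, the closed ball of radius $|a|+\tau s$ about $z$ lies in $\mathcal O$. The point $z+a+\tilde\xi_i$ does not depend on $y_i$, so we can apply (b) there, with $r=\varepsilon|a|+\tau\sigma_i+b_{ii}$. We get

$$\mathbb E_iF_i\le\big\langle e,\ u(z+a+\tilde\xi_i)-u(z)-J\tilde\xi_i\big\rangle+Cr+s^2 ,$$

where $s^2$ accounts for the truncation of $B(y_i)$. Moreover, by (c) and Lemma A.1,

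$$|u(z+a+\tilde\xi_i)-u(z+a)-J\tilde\xi_i|\le C\tau s(|a|+\tau s),\qquad \mathbb E_{\rm col}\,r\le\varepsilon|a|+C\tau s^{7/6}+C\kappa .$$

Since $|a|\ge\Delta$ and $7/6-\iota>9/8$, all these errors are at most $C\varepsilon|a|$ when $K\ge1/\varepsilon$ and $s$ is small. This proves (ii).

**Proof of (i).** Solving the recursion for $\chi$ gives

$$\chi_i^{(t)}=\mathbb E_{\rm col}\sum_kS_k,\qquad S_k=\sum_{r<t}R_{k,r}\big(F_k^{(r)}-\mathbb E_kF_k^{(r)}\big).$$

The weights $R_{k,r}\ge0$ are deterministic, and $\sum_rR_{k,r}=R_{ik}^{(t)}$. Call $k$ *light* if $R^{(t)}_{ik}\le s^{3/2}$, and *heavy* otherwise.

Condition on the colouring and on the data outside one colour class. The variables $S_k$ for the light nodes of that class are then independent and centred. By (A.4),

$$|S_k|\le C\tau s^{3/8}|a|,\qquad \sum_k\operatorname{Var}S_k\le Cs^2\cdot\tau s^{-9/8}|a|\cdot\tau s^{-1/8}|a|=C\big(\tau s^{3/8}|a|\big)^2 .$$

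By Bernstein's inequality, their sum has $L^q$ norm at most $C_q\tau s^{3/8}|a|$. Now sum over the classes, of which there are at most $2s^{-1/3}$, and apply Jensen's inequality to $\mathbb E_{\rm col}$. The light part of $\chi_i$ has $L^q$ norm at most $C_q\tau s^{1/24}|a|$. Since $\iota<1/24$, Markov's inequality with large $q$ shows that its modulus exceeds $\varepsilon^4|a|/3$ with probability at most $s^D/4$.

The modulus of the heavy part is at most $X+\mathbb EX$, where

$$X=\sum_{k\text{ heavy}}\ \sum_{r<t}R_{k,r}\bar F_k^{(r)} .$$

The total weight of the heavy nodes is at most $s^2/s^{3/2}=s^{1/2}$. So (A.4) gives $\mathbb EX\le s^{1/3}|a|$ for small $s$.

The terms of $X$ indexed by $k$ are independent and nonnegative. Each is at most $C\kappa(H+|a|)$, and hence at most $b_0:=C|a|/K$ when $s\le1/K$. We apply Chernoff's bound $\mathbb P(X\ge x)\le(\mathrm e\,\mathbb EX/x)^{x/b_0}$ with $x=\varepsilon^4|a|/3$:

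$$\mathbb P\big(X\ge\varepsilon^4|a|/3\big)\le\big(3\mathrm e\,\varepsilon^{-4}s^{1/3}\big)^{\varepsilon^4K/C}.$$

This is at most $s^D/4$ if $K$ is large and then $s$ is small. Adding the light and heavy parts proves (i). ∎

### A.3. A maximum principle

Under (LS), put $\Psi(h)=|h|^2/2$. Under (GS), multiply $\Psi$ by a suitable constant. In both cases there is $M\ge1$ such that $\nabla\Psi$ is $M$-Lipschitz and the tangent planes $\ell_a(h)=\Psi(a)+\langle\nabla\Psi(a),h-a\rangle$ satisfy

$$\tfrac12|h-a|^2\le\Psi(h)-\ell_a(h)\le\tfrac M2|h-a|^2 .\tag{A.5}$$

Choose a finite subset $\mathcal A$ of the annulus $\{\Delta\le|a|\le1/s\}$ such that every $h$ in the annulus is within $\varepsilon^2|h|$ of $\mathcal A$. For fixed $\varepsilon$, this takes $O(\log(1/s))$ points.

For $a\in\mathcal A$, apply Lemma A.2 with $e=\nabla\Psi(a)/|\nabla\Psi(a)|$. Multiply the resulting $Z$ and $\chi$ by $|\nabla\Psi(a)|\le M|a|$, and call the products $Z_a$ and $\chi_a$. Our Lyapunov function is

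$$V_i=\max\Big\{M\Delta^2,\ \max_{a\in\mathcal A}V_{a,i}\Big\},\qquad V_{a,i}=\ell_a(h_i)-\chi_{a,i}.$$

Let $\mathcal E_i^{(t)}$ be the event that the conclusions of Lemma A.2 hold at $(i,t)$ for all $a\in\mathcal A$, and that

$$|h_i|\le1/s,\qquad|\xi_i|\le1,\qquad B(y_i)\le\tau .$$

For small $s$, its complement has probability at most $s^{D-1}$. On $\mathcal E_i$ we have

$$|\chi_{a,i}|\le M\varepsilon^4|a|^2,\qquad|g_i|\le C(H+|h_i|).\tag{A.6}$$

We never need these events to hold simultaneously over nodes or times.

**Lemma A.3.** *Let $\varepsilon$ be small enough. On $\mathcal E_i$ we have $V_i\ge|h_i|^2/4$. If moreover $a\in\mathcal A$ and $|h_i-a|>\varepsilon|a|$, then*

$$V_i-V_{a,i}\ge\frac{\varepsilon^2}{20}\big(|a|+|h_i|\big)^2 .$$

*Proof.* We first show that $V_i\ge\Psi(h_i)-C\varepsilon^4|h_i|^2$. If $|h_i|<\Delta$, this follows from $V_i\ge M\Delta^2$. Otherwise, take a point of $\mathcal A$ within $\varepsilon^2|h_i|$ of $h_i$, and use (A.5) and (A.6). The first assertion follows.

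For any $a\in\mathcal A$, the same two inequalities now give

$$V_i-V_{a,i}\ge\tfrac12|h_i-a|^2-C\varepsilon^4\big(|a|+|h_i|\big)^2 .$$

If $|h_i-a|>\varepsilon|a|$, then $|a|+|h_i|\le3|h_i-a|/\varepsilon$. The right-hand side is then at least $(\varepsilon^2/18-C\varepsilon^4)(|a|+|h_i|)^2$. ∎

**Proposition A.4.** *There are $\lambda_1\in(0,1)$, $\Lambda\ge1$ and $v_0>0$, independent of $\varepsilon,D,K$, with the following property. Define*

$$\phi^{(t)}(v)=\begin{cases}\lambda_1v&\text{under (GS),}\\ \Lambda v&\text{under (LS), if }\Gamma^{(t)}<\Gamma_0,\\ \lambda_1v+\Lambda(v-v_0)_+&\text{under (LS), if }\Gamma^{(t)}\ge\Gamma_0.\end{cases}$$

*If $\varepsilon$ is small, $K$ is large and $s$ is small, then for all $i$ and $t<T$,*

$$V_i^+\le\max\Big\{M\Delta^2,\ (1-\gamma)\sum_jP_{ij}V_j+\gamma\,\phi(V_i)+\gamma E_i\Big\},\tag{A.7}$$

*where $E_i\ge0$ and $\mathbb EE_i\le s^{D/2-3}$.*

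*Proof.* Since $\ell_a$ is affine, (A.3) gives the exact identity

$$V_{a,i}^+=(1-\gamma)\sum_jP_{ij}V_{a,j}+\gamma Y_a,\qquad Y_a=\ell_a(g_i)-Z_{a,i}.\tag{A.8}$$

Because $\ell_a(0)\le\Psi(0)=0$, we always have

$$Y_a\le C|a|\big(|g_i|+H+|a|\big).\tag{A.9}$$

Put $E_i=0$ on $\mathcal E_i$, and $E_i=\max_a(Y_a)_+$ on its complement. By (A.9) and the Cauchy–Schwarz inequality, $\mathbb EE_i\le Cs^{-2}s^{(D-1)/2}\le s^{D/2-3}$. Since $V_{a,j}\le V_j$, inequality (A.7) holds outside $\mathcal E_i$. It also holds when $\gamma=0$.

Now work on $\mathcal E_i$ with $\gamma>0$, and fix $a\in\mathcal A$.

*Case 1: $|h_i-a|>\varepsilon|a|$.* Apply Lemma A.3 to the term $j=i$ of (A.8), and use (3.3). Apply (A.6) and (A.9) to $Y_a$, recalling that $\gamma\le s\le1/2$ and $\gamma H\le|a|/K$. We obtain

$$V_{a,i}^+\le(1-\gamma)\sum_jP_{ij}V_j+\Big[-\frac{\varrho\varepsilon^2}{40}+C\Big(\frac1K+s\Big)\Big]\big(|a|+|h_i|\big)^2 .$$

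The bracket is negative for large $K$ and small $s$.

*Case 2: $|h_i-a|\le\varepsilon|a|$.* It suffices to show that $Y_a\le\phi(V_i)$. We use Lemma A.2(ii), together with $\ell_a\le\Psi$ and $|a|^2\le2\Psi(a)$. This gives

$$Y_a\le\Psi\big(u(z+a)-u(z)\big)+C\varepsilon\Psi(a)+C\Psi(a)\mathbf 1_{\{|a|>a_0\}},$$

without the last term under (GS). Also, by (A.6),

$$V_i\ge V_{a,i}\ge(1-C\varepsilon)\Psi(a).$$

Under (GS), the first term is at most $\lambda\Psi(a)$. For small $\varepsilon$, it follows that $Y_a\le\lambda_1V_i$ with $\lambda_1=(1+\lambda)/2$.

Under (LS), the bound $|u(z+a)-u(z)|\le L|a|$ gives $Y_a\le CV_i$ at all times. Suppose now that $\Gamma^{(t)}\ge\Gamma_0$.

- If $|a|\le a_0$, the first term is at most $\lambda_0^2\Psi(a)$. Hence $Y_a\le\lambda_1V_i$ with $\lambda_1=(1+\lambda_0^2)/2$.
- If $|a|>a_0$, then $V_i\ge a_0^2/4$. With $v_0=a_0^2/8$, this gives $Y_a\le CV_i\le2C(V_i-v_0)$.

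Taking $\Lambda$ large enough completes the proof. ∎

### A.4. Conclusion of the proof

Define deterministic levels by $l^{(0)}=M\Delta^2$ and

$$l^{(t+1)}=\begin{cases}(1+\Lambda\gamma^{(t)})\,l^{(t)}&\text{if }\Gamma^{(t)}<\Gamma_0,\\ l^{(t)}&\text{otherwise.}\end{cases}$$

For small $s$ we have $l^{(t)}\le C\Delta^2\le v_0$, and hence $(1-\gamma)l+\gamma\phi(l)\le l^+$.

The function $\phi$ is nondecreasing and $\Lambda'$-Lipschitz, where $\Lambda'=\lambda_1$ under (GS) and $\Lambda'=\Lambda+1$ under (LS). By (A.7), the excess $W_i=(V_i-l)_+$ satisfies

$$W_i^+\le(1-\gamma)\sum_jP_{ij}W_j+\gamma\Lambda'W_i+\gamma E_i .$$

Therefore $\overline W=\sup_i\mathbb EW_i$ satisfies

$$\overline W^+\le(1-\gamma+\gamma\Lambda')\overline W+\gamma s^{D/2-3}.$$

Under (GS), $W_i^{(0)}\le\Psi(h_i^{(0)})$, and so

$$\overline W^{(t)}\le C\mathrm e^{-(1-\lambda_1)\Gamma^{(t)}}+Cs^{D/2-3}.$$

Under (LS), $h^{(0)}=0$ and $W^{(0)}=0$. For $\Gamma^{(t)}\le A\log(1/s)$ we get

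$$\overline W^{(t)}\le\mathrm e^{\Lambda\Gamma^{(t)}}s^{D/2-3}\le s^{D/2-3-\Lambda A}.$$

Take $D=2(\Lambda+1)A+6$. On $\mathcal E_i$, Lemma A.3 gives $|h_i|^2\le4(l+W_i)$, and hence $(|h_i|-2\sqrt l)_+^2\le4W_i$. The complement of $\mathcal E_i$ contributes at most $\|h_i\|_4^2\,s^{(D-1)/2}$ to the expectation. Since $\sqrt l\le C\Delta$, this proves (4.1). Combining (4.1) with (A.1) and Lemma A.1 proves (4.2). ∎

## Appendix B. Proof of Theorem 4.2

Replacing $y_i$ by $y_i-\theta^\star$ and $\mu_i$ by $\mu_i-\theta^\star\nu_i$, we may assume $\theta^\star=0$.

### B.1. Preliminaries

Let $\varphi\ge\beta^{-2}/4$ be a smooth function with bounded derivatives, such that $\varphi(\nu)=\nu$ for $\nu\ge\beta^{-2}/2$. For $x=(\mu,\nu)$, put

$$\vartheta(x)=\mu/\varphi(\nu),\qquad U(x,y)=w\big(y-\vartheta(x)\big)(y,1),\qquad B(y)=(1+\alpha^{-2})(1+|y|).$$

Since $\gamma^{(0)}=1$, for $t\ge1$ the state $x_i^{(t)}$ is a convex combination, with deterministic weights, of inputs of the form $\omega^{-2}(y_k,1)$ with $\omega\in\{\alpha,\beta\}$. Hence

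$$\beta^{-2}\le\nu_i^{(t)}\le\alpha^{-2},\qquad\|x_i^{(t)}\|_q\le\|B(y_i)\|_q.\tag{B.1}$$

In particular, from time $1$ on, (3.1) is the recursion (3.2). We now check (a)–(d) with $\mathcal O=\mathbb R^2$.

Condition (a) is clear. If $U(x,y)\ne U(x',y)$, then $|y|\le\delta+|\vartheta(x)|+|\vartheta(x')|$, which gives (d).

For (b), suppose that $U(x+v,y)\ne U(x,y)$ with $|v|\le rB(y)$. Then one of the two functions $\mu-\varphi(\nu)(y\pm\delta)$ vanishes somewhere on the segment from $x$ to $x+v$. Both are $CB(y)$-Lipschitz, so $|\vartheta(x)-y\mp\delta|\le CrB(y)^2$. Within $\{k\le|y|<k+1\}$, such points $y$ form a set of length at most $Cr(k+2)^2$. Summing over $k$, and using the Gaussian decay of $f$, gives (b).

For (c), note that $u(x)=\big(u_1(\vartheta(x)),u_2(\vartheta(x))\big)$, where

$$u_1(\theta)=(\alpha^{-2}-\beta^{-2})\int_{\theta-\delta}^{\theta+\delta}yf(y)\,dy,\qquad u_2(\theta)=\beta^{-2}+(\alpha^{-2}-\beta^{-2})\int_{\theta-\delta}^{\theta+\delta}f(y)\,dy .$$

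The derivatives of $u_1$ and $u_2$ decay faster than any power. The first two derivatives of $\vartheta$ are $O(1+|\vartheta|)$. This gives (c).

### B.2. A convex Lyapunov function

The following inequality is essentially the one used in Appendix B of [1]. The density $f$ is even and decreasing on $[0,\infty)$. So for $\theta\ge0$ we have $u_1(\theta)\ge0$ and

$$\theta u_2(\theta)-u_1(\theta)=\beta^{-2}\theta+(\alpha^{-2}-\beta^{-2})\int_0^\delta r\big[f(\theta-r)-f(\theta+r)\big]dr\ge\beta^{-2}\theta .$$

Since $u_2\le\alpha^{-2}$, symmetry gives

$$|u_1(\theta)|\le\lambda_2|\theta|\,u_2(\theta)\quad\text{for all }\theta,\qquad\lambda_2=1-\alpha^2/\beta^2.\tag{B.2}$$

The point $x^\star=(0,\bar w)$ is fixed by $u$, and $u'(x^\star)=\operatorname{diag}(\lambda_\star,0)$. By (B.2), $0<\lambda_\star\le\lambda_2<1$.

**Lemma B.1.** *There is a function $\Psi$ as required in (GS).*

*Proof.* For $0<b\le\infty$, let $\mathcal K(b)$ be the closed convex hull of $\{(u_1(\theta),u_2(\theta)):\theta\in\mathbb R,\ |\theta|\le b\}$. These sets are compact and nested. They lie in $\{\nu\ge\beta^{-2}\}$, and they shrink to $\{x^\star\}$ as $b\to0$. By (B.2), $|\vartheta|\le\lambda_2b$ on $\mathcal K(b)$.

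Fix $\lambda_3\in(\lambda_2,1)$. Put $\mathcal K_0=\mathcal K(\infty)$ and choose $b_1>\max_{\mathcal K_0}|\vartheta|$. For $k\ge1$, put $\mathcal K_k=\mathcal K(b_k)$ and $b_{k+1}=\lambda_3b_k$. Then $|\vartheta|<b_{k+1}$ on $\mathcal K_k$, for every $k\ge0$.

Since $|u'(x^\star)|<\lambda_3$, compactness allows us to choose $k_0$ and then $r>0$ such that

$$\operatorname{dist}(x,\mathcal K_{k_0})\le r\ \Longrightarrow\ |u(x)-x^\star|\le\lambda_3|x-x^\star|,$$

$$\operatorname{dist}(x,\mathcal K_k)\le r\ \Longrightarrow\ u(x)\in\mathcal K_{k+1}\qquad(0\le k\le k_0).$$

Define

$$\Psi(x-x^\star)=|x-x^\star|^2+\sum_{k=0}^{k_0}c_k\operatorname{dist}(x,\mathcal K_k)^2 .$$

The constants $c_k$ are chosen in decreasing order of $k$, so that

$$\lambda_3^2r^2c_k\ge\operatorname{diam}(\mathcal K_0)^2\Big(1+\sum_{l>k}c_l\Big).$$

The squared distance to a convex set is convex and has a Lipschitz gradient. So $\Psi$ has the required regularity, and $\Psi(0)=0$.

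If $\operatorname{dist}(x,\mathcal K_{k_0})\le r$, then $u(x)$ belongs to all of $\mathcal K_0,\dots,\mathcal K_{k_0}$. Hence $\Psi(u(x)-x^\star)=|u(x)-x^\star|^2\le\lambda_3^2\Psi(x-x^\star)$.

Otherwise, let $k$ be the least index with $\operatorname{dist}(x,\mathcal K_k)>r$. Then $u(x)\in\mathcal K_k$; for $k=0$ this holds by the definition of $\mathcal K_0$. Therefore

$$\Psi(u(x)-x^\star)\le\operatorname{diam}(\mathcal K_0)^2\Big(1+\sum_{l>k}c_l\Big)\le\lambda_3^2r^2c_k\le\lambda_3^2\Psi(x-x^\star).\qquad∎$$

### B.3. Estimation and classification errors

Write $\gamma=\gamma^{(t)}$. We have $\gamma\le\|G\|_{\max}\le n^{-1/2}$ and $\|G\|_{\max}\ge1/n$. The rows of $Q^{(t)}$ sum to at most one. Together with (B.1), these facts make all the upper bounds trivial when $n$ is bounded. We therefore assume that $n$ is large. Since $\gamma\ge1/(t+1)$, this forces $t$ to be large.

**The expansion.** Restart the clock at time $\lceil t/2\rceil$. By (B.1), the state at that time is an allowed initial state in (GS). The remaining $\lfloor t/2\rfloor$ steps have sizes in $[\gamma,2\gamma]$, so the restarted matrices $R$ are at most $2G$ entrywise. We can thus take $s=2n^{-1/2}$, and we have $\kappa\le2\|G\|_{\max}$. By regularity, for every fixed $c>0$,

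$$\mathrm e^{-c\gamma\lfloor t/2\rfloor}\le C\gamma^4\le Cn^{-2}.\tag{B.3}$$

Let $\tilde Q$ be the value at time $t$ of the recursion for $Q$, restarted from zero. The first component of $\xi_i$ is $\bar w\sum_k\tilde Q_{ik}\psi(y_k)$. Lemma A.1 gives $\|\tilde Q\|_{\rm row}\le Cs$ and $\|\tilde Q\|_{\max}\le C\kappa$. By (B.1),

$$\Big|\widehat\theta_i-\sum_k\tilde Q_{ik}\psi(y_k)\Big|\le C|h_i|+C|\xi_i|\min\{1,|\xi_i|+|h_i|\}\le C\big(|h_i|+|\xi_i|^2\big).$$

Apply Theorem 4.1 with $A=4$ and $H=1$, and (A.2) with $q=4$. We obtain

$$\Big|\widehat\theta_i-\sum_k\tilde Q_{ik}\psi(y_k)\Big|\le C\big(\|G\|_{\max}+n^{-9/16}\big)+X_i,\qquad X_i\ge0,\quad\mathbb EX_i^2\le Cn^{-2}.\tag{B.4}$$

The matrix $Q^{(t)}-\tilde Q$ is nonnegative. Its row sums are at most $\mathrm e^{-(1-\lambda_\star)\gamma\lfloor t/2\rfloor}\le C\gamma^4$. This proves item 2 and the first bound of item 1.

**Classification.** Given all the data, the posterior probability of $\omega_i^\star=\alpha$ is a Lipschitz function $\pi(y_i)$. It equals $1/2$ at $|y_i|=\delta$. The excess error is the expectation of $|2\pi(y_i)-1|$ on the event that $\widehat\omega_i$ differs from the Bayes label. With $d_i=\big||y_i|-\delta\big|$, this gives

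$$0\le\mathbb P(\widehat\omega_i\ne\omega_i^\star)-q^\star\le C\,\mathbb E\big[d_i\mathbf 1_{\{d_i\le|\widehat\theta_i|\}}\big].$$

Put $Y=\big|\sum_{k\ne i}\tilde Q_{ik}\psi(y_k)\big|+Cn^{-1/2}$, with $C$ large. This variable is independent of $y_i$, and $\mathbb EY^2\le C/n$. We have $\tilde Q_{ii}|\psi(y_i)|\le Cn^{-1/2}(\delta+d_i)$. For large $n$, (B.4) therefore gives

$$|\widehat\theta_i|\le Y+X_i+d_i/2 .$$

So $d_i\le|\widehat\theta_i|$ implies $d_i\le4Y$ or $d_i\le4X_i$. The first case contributes at most $C\mathbb EY^2$, because $d_i$ has a bounded density and is independent of $Y$. The second contributes at most $C\mathbb EX_i$. Both are at most $C/n$, which completes item 1.

**The lower bound.** Entrywise,

$$\tilde Q\ge(1-\lambda_\star)\,\gamma\sum_{l<\lfloor t/2\rfloor}(1-2\gamma)^lP^l .$$

By (B.3), the right-hand side differs from $\frac12(1-\lambda_\star)G_{2\gamma}$ by a nonnegative matrix with row sums at most $Cn^{-2}$. By (4.3), $\|G_{2\gamma}\|_{\rm row}\ge n^{-1/2}$. Hence some node $i$ satisfies $\|Q_i^{(t)}\|\ge\|\tilde Q_i\|\ge cn^{-1/2}$.

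The deterministic error in (B.4) is at most $C_1n^{-1/2}$, which may be as large as the linear term. We therefore use the tails of the linear term. We claim that for every $x>0$ there is $c(x)>0$ such that

$$\mathbb P\Big(\sum_ka_k\psi(y_k)\ge x\Big)\ge c(x)\qquad\text{whenever }a_k\ge0,\ \sum_ka_k^2=1 .$$

If $\max_ka_k$ is below a sufficiently small threshold $\epsilon(x)$, this follows from the Berry–Esseen theorem. Otherwise, the term with the largest weight exceeds $x$ with probability at least $\mathbb P(\psi(y_k)>x/\epsilon(x))$, which is positive because $\psi$ is unbounded. Independently, the remaining sum is nonnegative with probability at least $1/2$, by symmetry. This proves the claim.

Apply it to the normalized row $\tilde Q_i$, with $x=(C_1+2)/c$. Since $\mathbb P(X_i>n^{-1/2})\le C/n$, (B.4) gives

$$\mathbb P\big(\widehat\theta_i\ge n^{-1/2}\big)\ge c(x)-C/n .$$

For large $n$, this proves item 3. ∎

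## Appendix C. Proofs of the remaining results

### C.1. Proof of Proposition 3.1

Condition (a) holds with $B(y)=C(1+|y|^2)$. Choose $r_0>0$ such that the closed $r_0$-neighbourhood of $\mathcal O$ lies in the open set of the statement. Where $rB(y)>r_0$, the supremum in (b) is at most $2B(y)\le2rB(y)^2/r_0$, which has mean $O(r)$. Elsewhere, the logarithm of each prior times class density has an $x$-gradient bounded by $CB(y)$ on the ball in question.

For soft EM, the supremum in (b) is then at most $CrB(y)^3$, which gives (b). Condition (c) follows by differentiating under the integral.

For hard EM, the difference of the log-scores of two classes is affine in $y$. Its $y$-gradient is bounded away from zero. A change of label forces one of these differences, evaluated at $x$, to have modulus at most $CrB(y)^2$. Within $\{k\le|y|<k+1\}$, this confines $y$ to finitely many slabs of width $Cr(k+2)^4$. Summing over $k$ against the Gaussian tails gives (b).

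By affine independence, the region assigned to a class is a polyhedron whose defining normals are linearly independent. Locally in $x$, an invertible affine change of the variable $y$, smooth in $x$, maps it onto a fixed product of half-lines and lines. After this change we can differentiate under the integral. So $u$ is smooth near the compact closure of $\mathcal O$, which gives (c). ∎

### C.2. Proof of Corollary 4.3

We first show that

$$\frac1{n(\gamma)}\le\|G_\gamma\|_{\max}\le\max\Big\{\frac2N,\ 4\sqrt{\gamma/\varrho}\Big\}.\tag{C.1}$$

The first inequality holds because $G_\gamma$ is stochastic. For the second, we may assume $\gamma\le1/2$. Since $G_\gamma$ is positive definite, it suffices to bound its diagonal.

Let $g$ be the $i$-th row of $G_\gamma$. It satisfies $g=\gamma\mathbf 1_{\{i\}}+(1-\gamma)Pg$. Taking the scalar product with $g$ gives

$$(1-\gamma)\sum_{\{j,k\}}P_{jk}(g_j-g_k)^2\le\gamma g_i .$$

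Suppose $g_i>2/N$. At most $2/g_i<N$ nodes have $g_k>g_i/2$. So a simple path with at most $2/g_i$ edges joins $i$ to a node where $g_k\le g_i/2$. By the Cauchy–Schwarz inequality along this path, the sum on the left is at least $\varrho g_i^3/8$. Hence $g_i^2\le16\gamma/\varrho$, which proves (C.1).

Item 1 follows from (C.1) and Theorem 4.2.

For item 2, let $c$ be the constant in Theorem 4.1. Put $c_1=1/c$ and $\gamma=c_1\log(n_T)/T$. Then $R^{(t)}\le G_\gamma$ entrywise. By (C.1), we may take $s^2=\log(n_T)/n_T$ when $n_T$ is large. With $A=3c_1+2$, we have

$$\Gamma^{(T)}=c_1\log n_T\le A\log(1/s),\qquad \mathrm e^{-c\Gamma^{(T)}}=1/n_T .$$

Thus (4.2) gives $\mathbb E|x_i^{(T)}-x^\star|^2\le Cs^{2-2\iota}$. Choosing $\iota<\epsilon$ completes the proof. ∎
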